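\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}

\title{Dual-Free SDCA as Gauss--Seidel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shalev-Shwartz proved that dual-free Stochastic Dual Coordinate Ascent
converges linearly for smooth convex losses, and also for smooth
non-convex losses whose average is convex. We obtain both theorems,
with no loss in the constants, from one short argument. It treats the
update as a Gauss--Seidel step, and the only thing it asks of the
losses is that a plain gradient step does not stretch distances by much.
\end{abstract}

\section{Introduction}

Let $\lambda, L > 0$, and let $\phi_1,\ldots,\phi_n : \reals^d \to \reals$
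be $L$-smooth, meaning that their gradients are $L$-Lipschitz. We
consider the problem
\[
\min_{w\in \reals^d} P(w) := \frac{1}{n} \sum_{i=1}^n \phi_i(w)
 + \frac{\lambda}{2} \|w\|^2 ~.
\]
Shalev-Shwartz~\cite{Shalev2015} introduced a dual-free form of
Stochastic Dual Coordinate Ascent (SDCA)~\cite{ShalevZhang2013} for
this problem. He showed that it reaches accuracy $\epsilon$ in
$\tilde{O}(L/\lambda + n)$ iterations if every $\phi_i$ is convex, and
in $\tilde{O}(L^2/\lambda^2 + n)$ iterations if only their average is.

That proof views the method as stochastic gradient descent. It derives
one recursion for the primal error and another for the pseudo-dual
error, and combines them once for each theorem. The remaining terms
are compared with the sub-optimality $P(w)-P(w^*)$, through strong
convexity in one case and through a lemma on self-bounded functions in
the other.

We start instead from the optimality conditions
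$\alpha_i = -\nabla \phi_i(w)$, and add a multiple of $w$ to both sides:
\begin{equation} \label{eqn:system}
K w + \alpha_i ~=~ K w - \nabla \phi_i(w) ~, \qquad i = 1,\ldots,n ~.
\end{equation}
An iteration of SDCA solves one of these equations with its right side
frozen. In doing so, it trades the squared error of the left side for
that of the right side. The left side is linear, and we compute its
mean squared error exactly. The right side is $K$ times an ordinary
gradient step, and its error is bounded in a line or two. The
contraction is thus proved without separate recursions, without
function values, and without the self-boundedness lemma.

\paragraph{Related work:}
The algorithm and the potential are those of \cite{Shalev2015}. The
argument given there has been extended to arbitrary
mini-batches~\cite{Csiba2015}, unregularized
objectives~\cite{Shalev2016}, and adaptive sampling~\cite{He2018}. Hu,
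Seiler and Rantzer~\cite{Hu2017} treat the convex and non-convex cases
together, by modeling the method as a jump system and solving linear
matrix inequalities built from co-coercivity. Our contribution is the
proof, not the rates. In particular, for step sizes larger than those
of \cite{Shalev2015}, see \cite[Theorem~1]{Csiba2015} and
\cite[Corollary~5]{Hu2017}.

Both of our tools are standard in other settings. Inequality
\eqref{eqn:trade} below is a form of the Pythagorean step in the
analysis of randomized Gauss--Seidel~\cite{Leventhal2010} and of
randomized Kaczmarz with a noisy right side~\cite{Needell2010}. The
link between such methods and exact dual ascent is developed in
\cite{Gower2015}. Bounding the stretch of a gradient step by the
eigenvalues of the Hessian is classical~\cite{Polyak1987}. We know of
no earlier analysis of the dual-free update along these lines. The
proofs below do not rely on any of the cited results.

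\section{Dual-Free SDCA}

The state of the algorithm consists of $w \in \reals^d$ and one vector
$\alpha_i \in \reals^d$ for each loss.

\begin{center}
\fbox{\begin{minipage}{0.8\linewidth}
\begin{center}
\textbf{\texttt{Dual-Free SDCA}}~\cite{Shalev2015}
\end{center}
\textbf{Input:} step size $\eta > 0$, horizon $T$, arbitrary
$\alpha_1^{(0)},\ldots,\alpha_n^{(0)} \in \reals^d$ \\
\textbf{Initialize:} $w^{(0)} = \frac{1}{\lambda n} \sum_{i} \alpha_i^{(0)}$ \\
\textbf{For} $t=1,\ldots,T$ \\
\hspace*{1.5em} Draw a uniform $i \in \{1,\ldots,n\}$, independently of the past \\
\hspace*{1.5em} $v = \alpha_i^{(t-1)} + \nabla \phi_i(w^{(t-1)})$ \\
\hspace*{1.5em} $w^{(t)} = w^{(t-1)} - \eta v$ \\
\hspace*{1.5em} $\alpha_i^{(t)} = \alpha_i^{(t-1)} - \eta \lambda n\, v$,
 and $\alpha_j^{(t)} = \alpha_j^{(t-1)}$ for $j \neq i$
\end{minipage}}
\end{center}

The average loss will always be convex, so $P$ has a unique minimizer
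$w^*$. Put $\alpha_i^* = -\nabla \phi_i(w^*)$. The relation
\begin{equation} \label{eqn:relation}
\frac{1}{n} \sum_{i=1}^n \alpha_i = \lambda w
\end{equation}
holds at initialization and is preserved by every update. It also
holds for $(w^*,\alpha^*)$, where it says that $\nabla P(w^*) = 0$.

\section{Analysis}

For a parameter $K > 0$, we measure the distance from the optimum by
\[
\Psi_t = K \|w^{(t)} - w^*\|^2
 + \frac{1}{\lambda n} \sum_{i=1}^n \|\alpha_i^{(t)} - \alpha_i^*\|^2 ~.
\]
We begin with convex losses.

\begin{theorem} \label{thm:convex}
Let every $\phi_i$ be $L$-smooth and convex. If $K \ge L/2$ and
$\eta \le \frac{1}{K+\lambda n}$, then for all $t \ge 1$,
\[
\E[\Psi_t] ~\le~ (1-\eta\lambda)^t\, \Psi_0 ~\le~ e^{-\eta\lambda t}\, \Psi_0 ~.
\]
Moreover, $\E[P(w^{(T)}) - P(w^*)] \le \epsilon$ as soon as
\[
T ~\ge~ \frac{1}{\eta\lambda}\,
 \log\left( \frac{(L+\lambda)\Psi_0}{2K\epsilon} \right) ~.
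\]
\end{theorem}

Giving up individual convexity changes only the requirement on $K$.

\begin{theorem} \label{thm:nonconvex}
Let every $\phi_i$ be $L$-smooth, and let $\frac{1}{n}\sum_i \phi_i$ be
convex. If $K \ge L^2/\lambda$ and $\eta \le \frac{1}{K+\lambda n}$,
then both conclusions of \thmref{thm:convex} hold.
\end{theorem}

To recover the statements of \cite{Shalev2015}, rescale the potential:
\[
\frac{\lambda}{2K}\, \Psi_t = \frac{\lambda}{2} \|w^{(t)} - w^*\|^2
 + \frac{1}{2Kn} \sum_{i=1}^n \|\alpha_i^{(t)} - \alpha_i^*\|^2 ~.
\]
Theorem~1 of \cite{Shalev2015} is the case $K = L$ of
\thmref{thm:convex}, where the largest step size gives
$\frac{1}{\eta\lambda} = \frac{L}{\lambda} + n$. Theorem~2 of
\cite{Shalev2015} is the case $K = L^2/\lambda$ and
$\eta = \min\{\frac{1}{2K}, \frac{1}{2\lambda n}\}$ of
\thmref{thm:nonconvex}, where
$\frac{1}{\eta\lambda} = 2\max\{\frac{L^2}{\lambda^2}, n\}$.

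\subsection{SDCA as randomized Gauss--Seidel}

The following picture motivates the proofs, though they do not depend
on it. By \eqref{eqn:relation}, the left side of \eqref{eqn:system} is
the $i$th block of $M\alpha$, where
$M = (I_n + \frac{K}{\lambda n} \mathbf{1}\mathbf{1}^\top) \otimes I_d$
is positive definite. For $\eta = \frac{1}{K+\lambda n}$, the update
subtracts exactly $v$ from this block, so
\[
K w^{(t)} + \alpha_i^{(t)} ~=~ K w^{(t-1)} - \nabla \phi_i(w^{(t-1)}) ~.
\]
This is a Gauss--Seidel step for $M$, and a smaller $\eta$ gives an
under-relaxed step. The potential is the usual energy of the error,
since $\lambda n \Psi_t = (\alpha^{(t)}-\alpha^*)^\top M (\alpha^{(t)}-\alpha^*)$.
Hence the choice of $K$ accounts for both the step size and the
weights in the potential.

\section{Proofs}

Fix a round $t$, condition on the earlier rounds, and let $\E_i$ denote
the average over $i$. Write
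\[
x = w^{(t-1)} - w^* ~, \qquad
a_i = \alpha_i^{(t-1)} - \alpha_i^* ~, \qquad
g_i = \nabla \phi_i(w^{(t-1)}) - \nabla \phi_i(w^*) ~.
\]
The errors of the two sides of \eqref{eqn:system} are $Kx + a_i$ and
$Kx - g_i$, and their difference is $a_i + g_i = v$. The round subtracts
$\eta v$ from $x$ and $\eta\lambda n v$ from $a_i$. Since
$\eta(K+\lambda n) \le 1$, completing the square gives
\begin{align}
\Psi_t - \Psi_{t-1}
 &= -2\eta\, (Kx + a_i)^\top v + \eta^2 (K + \lambda n) \|v\|^2 \nonumber \\
 &\le \eta \left( \|Kx - g_i\|^2 - \|Kx + a_i\|^2 \right) ~. \label{eqn:trade}
\end{align}
By \eqref{eqn:relation} we have $\E_i a_i = \lambda x$, and so
\begin{equation} \label{eqn:left}
\E_i \|Kx + a_i\|^2 = (K^2 + 2K\lambda) \|x\|^2 + \E_i \|a_i\|^2
 = (K^2 + K\lambda) \|x\|^2 + \lambda \Psi_{t-1} ~.
\end{equation}
Both theorems therefore reduce to one bound on the gradient step:
\begin{equation} \label{eqn:right}
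\E_i \|Kx - g_i\|^2 ~\le~ (K^2 + K\lambda) \|x\|^2 ~.
\end{equation}
Indeed, \eqref{eqn:trade}--\eqref{eqn:right} give
$\E_i[\Psi_t] \le (1-\eta\lambda) \Psi_{t-1}$, and the first conclusion
follows by induction. As in \cite{Shalev2015}, the second is then a
consequence of the smoothness of $P$ and of $\nabla P(w^*) = 0$:
\[
P(w^{(T)}) - P(w^*) ~\le~ \frac{L+\lambda}{2} \|w^{(T)} - w^*\|^2
 ~\le~ \frac{L+\lambda}{2K}\, \Psi_T ~.
\]

\subsection{Proof of \thmref{thm:nonconvex}}

The average loss is convex, so its gradient is monotone, that is,
$x^\top \E_i g_i \ge 0$. Also $\|g_i\| \le L\|x\|$. Thus
\[
\E_i \|Kx - g_i\|^2 = K^2 \|x\|^2 - 2K\, x^\top \E_i g_i + \E_i \|g_i\|^2
 ~\le~ (K^2 + L^2) \|x\|^2 ~,
\]
and \eqref{eqn:right} follows from $L^2 \le K\lambda$. \qed

\subsection{Proof of \thmref{thm:convex}}

It suffices to show that $w \mapsto Kw - \nabla \phi_i(w)$ is
$K$-Lipschitz, because then $\|Kx - g_i\| \le K\|x\|$, which implies
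\eqref{eqn:right}. If $\phi_i$ is $C^2$, this holds because the Jacobian
$KI - \nabla^2 \phi_i(w)$ is symmetric with eigenvalues in
$[K-L,K] \subseteq [-K,K]$. For general $\phi_i$, convolve it with a
$C^\infty$ probability density supported on $\{\|u\| \le \delta\}$. The
result is $C^2$, convex and $L$-smooth, and its gradient is everywhere
within $L\delta$ of $\nabla \phi_i$, so the Lipschitz bound passes to
the limit $\delta \to 0$. \qed

\begin{thebibliography}{10}

\bibitem{Csiba2015}
Dominik Csiba and Peter Richt{\'a}rik.
\newblock Primal method for ERM with flexible mini-batching schemes and
  non-convex losses.
\newblock \emph{arXiv preprint arXiv:1506.02227}, 2015.

\bibitem{Gower2015}
Robert~M. Gower and Peter Richt{\'a}rik.
\newblock Stochastic dual ascent for solving linear systems.
\newblock \emph{arXiv preprint arXiv:1512.06890}, 2015.

\bibitem{He2018}
Xi He, Rachael Tappenden, and Martin Tak{\'a}{\v{c}}.
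\newblock Dual free adaptive minibatch SDCA for empirical risk minimization.
\newblock \emph{arXiv preprint arXiv:1801.08436}, 2018.

\bibitem{Hu2017}
Bin Hu, Peter Seiler, and Anders Rantzer.
\newblock A unified analysis of stochastic optimization methods using jump
  system theory and quadratic constraints.
\newblock In \emph{Conference on Learning Theory}, 2017. arXiv:1706.08141.

\bibitem{Leventhal2010}
Dennis Leventhal and Adrian~S. Lewis.
\newblock Randomized methods for linear constraints: convergence rates and
  conditioning.
\newblock \emph{Mathematics of Operations Research}, 35(3):641--654, 2010.

\bibitem{Needell2010}
Deanna Needell.
\newblock Randomized Kaczmarz solver for noisy linear systems.
\newblock \emph{BIT Numerical Mathematics}, 50(2):395--403, 2010.

\bibitem{Polyak1987}
Boris~T. Polyak.
\newblock \emph{Introduction to Optimization}.
\newblock Optimization Software, 1987.

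\bibitem{Shalev2015}
Shai Shalev-Shwartz.
\newblock SDCA without duality.
\newblock \emph{arXiv preprint arXiv:1502.06177}, 2015.

\bibitem{Shalev2016}
Shai Shalev-Shwartz.
\newblock SDCA without duality, regularization, and individual convexity.
\newblock In \emph{International Conference on Machine Learning}, 2016.
  arXiv:1602.01582.

\bibitem{ShalevZhang2013}
Shai Shalev-Shwartz and Tong Zhang.
\newblock Stochastic dual coordinate ascent methods for regularized loss
  minimization.
\newblock \emph{Journal of Machine Learning Research}, 14:567--599, 2013.

\end{thebibliography}

\end{document}
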